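# Randomized Kaczmarz with an Honest Plurality: A Quasi-Polynomial Trade-off between Workers and Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Li and Needell protect the randomized Kaczmarz method from a majority of adversarial workers by sending each row to several workers and keeping the most frequent answer. We determine what it costs to ask fewer workers. Each row has its own $N$ workers, of whom $n$ are asked. The adversaries form at most $k$ groups with fixed errors, the reliable group leads each of these by at least $g$ workers, and the group sizes are otherwise unknown. Put
$$\Lambda=\max\Big\{0,\ \ln\big(\sqrt{N(N-n)/n}\,/g\big)\Big\}.$$
We consider all methods that keep one iterate and whose step lengths depend on freshly drawn rows only through the workers' answers. For fixed $k\ge2$, each such method needs
$$\Omega\Big(d\min\big\{e^{\Lambda^2/135},\ (d/\ln d)^{2\lfloor k/2\rfloor}\big\}\Big)$$
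rows to halve the error on some very tall, well-conditioned system in $d$ unknowns. Conversely, $d\,e^{O(1+\Lambda^2)}$ rows suffice on all such systems once $n\ge C_k\ln(2N/g)$. In sufficiently high dimension the optimal slowdown is therefore $e^{\Theta(\Lambda^2)}$, whereas it is $O(e^{2\Lambda})$ for $k=1$. For $g=1$ it is $N^{\Theta(\ln N)}$, even if all but $\sqrt N$ workers are asked.

## 1. Introduction

A distributed solver that cannot trust its workers can put the same question to several of them. Every answer costs communication, so it is tempting to ask only a few and let the iteration average out the mistakes. This loses little when the reliable workers are a majority. We show that it can be very expensive when they are merely the largest group.

Let $Ax=b$ be a consistent system with $A\in\mathbb R^{d_1\times d}$, unit rows $a_r$ and solution $x^*$. The randomized Kaczmarz (RK) method [17] draws $r$ uniformly and updates
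$$x\leftarrow x+(b_r-\langle a_r,x\rangle)\,a_r .$$
In the setting of Huang, Li and Needell [11], the residual comes from workers. Row $r$ is held by $N$ workers, of whom $N_{r,\ell}$ belong to category $\ell\in\{0,\dots,k\}$ and return
$$b_r+e_{r,\ell}-\langle a_r,x\rangle .$$
Category $0$ is reliable, so $e_{r,0}=0$. The other errors are distinct, nonzero and fixed before the run. We assume a *lead* of $g\ge1$ workers:
$$N_{r,0}\ge N_{r,\ell}+g\qquad\text{for all } r \text{ and all }\ell\ge1. \tag{1.1}$$
The hypothesis of [11] is the case $g=1$. Different rows have different workers. The solver knows $N$, $k$ and $g$, but not the sizes $N_{r,\ell}$.

Each drawn row is sent to $n$ of its workers, sampled uniformly without replacement. The size of a group can then be estimated to within about $\sigma$, where
$$\sigma=\sqrt{N(N-n)/n},\qquad \Lambda=\ln_+(\sigma/g),\qquad \ln_+=\max\{0,\ln\}. \tag{1.2}$$
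The method of [11] uses the mode of the $n$ responses. Its mean squared error is bounded by a geometrically decaying term plus a term that grows with the errors $e_{r,\ell}$. When $\Lambda$ is large, the mode can be wrong more often than right. We ask how well the best possible rule performs there.

### 1.1. Contribution

Fix $k\ge2$. We prove three results.

(i) On very tall well-conditioned systems in high dimension, every Kaczmarz-type method (Definition 2.1) is slower than noiseless RK by a factor $e^{\Omega(\Lambda^2)}$ (Theorem 3.3). This covers arbitrary voting rules, batches of rows and history-dependent step sizes.

(ii) If $n\ge C_k\ln(2N/g)$, an explicit rule converges to $x^*$ with high probability, whatever the size of the errors. Its slowdown is $e^{O(1+\Lambda^2)}$ (Theorem 3.7), which matches (i) up to the constant in the exponent.

(iii) A related lower bound holds for all statistical query algorithms (Proposition 3.9).

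### 1.2. Related work

**Kaczmarz method.** Quantile methods [9, 2] tolerate a minority of corrupted equations. The closest algorithm to ours is that of Jeong, Needell and Rebrova [12]. They take sign steps of geometrically decreasing length and tolerate a corruption probability $p<1/2$, with slowdown $(1-2p)^{-2}$ up to logarithmic factors. We use the same kind of outer iteration and, as they do, Hajek's drift method [10]. The new part is the rule that supplies the sign.

**Robust optimization and lower bounds.** Statistical query lower bounds are known for list-decodable regression [6], where no plurality is promised. A jump in difficulty between two and three labels occurs in noisy classification [8]. Hiding a direction by Gauss quadrature comes from [7]. Slow escape of stochastic gradient descent from an uninformative start is studied in [4, 1], and label transformations in [5, 13]. We need an escape bound for arbitrary step rules and prove it directly.

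**Rational approximation.** Deciding whether one group beats two others is an intersection of two halfspaces. Beigel, Reingold and Spielman [3] represented such intersections by polynomials, using Newman's approximation [15], and Sherstov [16] proved the matching degree bound. Our rule adapts the former construction, and Lemma 3.1 is a version of Sherstov's theorem. Moment-matching priors are a standard tool in statistics [18].

## 2. Method

Throughout, $c,C,C_0,C_1$ and $n_0$ are positive constants depending only on $k$, and $c,C$ may change from line to line. Put
$$\kappa(A)=\min_{\|v\|=1}\frac1{d_1}\|Av\|_1 .$$
A system with its workers is *admissible* if (1.1) holds, $\|x^*\|\le1$ and $\kappa(A)\ge1/(3\sqrt d)$. The smallest singular value of $A$ is at least $\sqrt{d_1}\,\kappa(A)$, so noiseless RK halves the error of an admissible system in $O(d)$ steps.

**Definition 2.1.** A *Kaczmarz-type method* starts at $x=0$ and works in rounds. In each round it chooses a number $h\ge1$ and draws $h$ rows uniformly, with or without replacement. It obtains $n$ responses for each row at the current $x$, and updates
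$$x\leftarrow\alpha x+\sum_{i=1}^h c_i\,a_{r_i}.$$
The coefficients may depend on private randomness, on everything from earlier rounds, and on the present responses and worker names. They may not otherwise depend on $A$.

Our method estimates the sign of the true residual. It compares every pair of groups, and combines the comparisons through the polynomials
$$G(t)=\prod_{i=0}^{L}\Big(\frac{t+2^{-i}}2\Big)^{2q},\qquad \bar G(t)=\frac{G(t)+G(-t)}2 .$$
Here $q$ is the least integer with $9^q\ge4(k+1)$. Substituting an independent $\pm1$ variable of mean $t$ into each linear factor gives unbiased estimates of $G(\pm t)$ and $\bar G(t)$ that lie in $[-1,1]$.

The remaining parameters are as follows.

- If $n\le N/2$, put $N'=N$ and $n'=n$. Otherwise put $n'=\max\{N-n,n_0\}$ and $N'=2n'$.
- Put $\Lambda'=\ln_+\big(N'/(g\sqrt{n'})\big)$ and $L=\lceil C_1(1+\Lambda')\rceil$.
- Let $B$ be the largest odd integer with $q(k+1)^2(L+1)B\le n'$.

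> **Algorithm 1 (sign rule).** Input: $n$ responses in random order.
>
> 1. Label the distinct responses by a uniformly random injection into $\{0,\dots,k\}$.
> 2. Set aside the first $N-N'$ responses. Use the next $n'$ to simulate independent uniform *draws* from the other $N'$ workers. When $j$ distinct workers have been drawn, repeat a random one of them with probability $j/N'$, and otherwise take the next response.
> 3. For labels $i<j$, let $o_{ij}$ be the count of $i$ minus the count of $j$ among the responses set aside. If $|o_{ij}|>N'$, a *coin* for $(i,j)$ is $\operatorname{sign}o_{ij}$. Otherwise make a draw, let $X=1,-1,0$ according as its label is $i$, $j$ or neither, and let the coin be $\pm1$ with mean $(X+o_{ij}/N')/2$.
> 4. A *vote* for $(i,j)$ is the majority of $B$ fresh coins. Write $t_{ij}$ for its mean and put $t_{ji}=-t_{ij}$.
> 5. Let $I$ be the label of a fresh draw with probability $N'/N$, and of a random response set aside otherwise.
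> 6. Estimating each factor from fresh votes, output the resulting estimate $\varphi\in[-1,1]$ of
> $$\operatorname{sign}(\text{response }I)\prod_{j\ne I}G(t_{Ij})\prod_{\substack{i<j\\ i,j\ne I}}\bar G(t_{ij}).$$

The rule makes at most $1+qk(k+1)(L+1)B\le n'$ draws.

> **Algorithm 2 (distributed Kaczmarz with the sign rule).** Input: $\theta\in(0,1]$ and $\delta\in(0,1)$.
>
> Start at $x=0$. In epoch $j=1,2,\dots$, put $\ell_j=\ln(20j^2/\delta)$ and $\rho_j=2^{-j}/(4\ell_j)$, and repeat the following $\lceil16(2\ell_j+1)/\theta^2\rceil$ times:
>
> 1. Draw a row $r$ and obtain $\varphi$ from Algorithm 1.
> 2. Update $x\leftarrow x+\theta\rho_j\,\varphi\,a_r$.

## 3. Theoretical results

We first show that $n$ responses can say very little about which group is largest. We then turn this into a lower bound on the number of rows, and finally analyze Algorithm 2. The lower bounds use the following notation.

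| Symbol | Meaning |
|---|---|
| $K=\lfloor k/2\rfloor+1$ | number of classes of values in a hard row |
| $M=2K-1\le k+1$ | number of values in a hard row |
| $\beta$ | bound on the probability that the responses expose the class |
| $m$ | cosine of the angle between the iterate and $x^*$ |

### 3.1. Response distribution

**Lemma 3.1.** *Let $D\ge1$ and $\Gamma=\{2^i:0\le i\le20D\}$. There are probability measures $\nu_-$ on $(-\Gamma)^2$ and $\nu_+$ on $(\Gamma\cup-\Gamma)^2\setminus(-\Gamma)^2$ whose moments agree up to total degree $D$.*

*Proof.* See Appendix A. ∎

Divide $M$ positions into $K$ classes. Class $1$ has one position and every other class has two. A *profile* is a vector $(N_1,\dots,N_M)$ of nonnegative integers with sum $N$. It is *won by class $j$* if a position of that class exceeds every other position by at least $g$.

**Lemma 3.2.** *There are distributions $\pi_1,\dots,\pi_K$, with $\pi_j$ supported on profiles won by class $j$, with the following property. If $Q_j$ is the law of the counts in a sample of $n$ workers from a profile drawn from $\pi_j$, then*
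$$\sum_y\min_jQ_j(y)\ge1-\beta,\qquad \beta=\min\{1,\,Ce^{-\Lambda^2/90}\}.$$

*Proof.* If $\Lambda$ is below a large constant, choose $C$ so that $\beta=1$, and put all workers on one position of class $j$. So assume that $\Lambda$ is large. Then $N\ge\sigma\ge e^\Lambda$ is large too, and $n<N$.

*The profiles.* Put $D=\lfloor\Lambda/30\rfloor$ and
$$t=(0,u_2,3v_2,\dots,u_K,3v_K)\in\mathbb Z^M,$$
with independent pairs $(u_i,v_i)$. Under $\pi_1$ all pairs have law $\nu_-$. Under $\pi_j$ with $j\ge2$, the pair $j$ has law $\nu_+$ instead. Since $u_i\ne3v_i$, the vector $t$ has a unique largest entry, and under $\pi_j$ it lies in class $j$. The moments of $t$ up to degree $D$ do not depend on $j$.

Fix integers $N^0_\ell\in\{\lfloor N/M\rfloor,\lceil N/M\rceil\}$ with sum $N$, and set
$$N_\ell=N_\ell^0+g\Big(Mt_\ell-\sum_it_i\Big).$$
The lead is at least $Mg-1\ge g$. Moreover,
$$|N_\ell-N_\ell^0|\le H:=6Mg\,2^{20D}\le6M\sigma e^{-\Lambda/2}.$$
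Hence $N_\ell=N_*+p_\ell$, where $N_*=\lfloor N/M\rfloor-H\ge N/(2M)$, $p_\ell\ge0$ and $p:=\sum_\ell p_\ell\le2MH$.

*Independent sampling.* Suppose first that each worker is sampled independently with probability $s=n/N$. We multiply signed measures on $\mathbb Z^M$ by convolution. Let $S_\ell$ be the unit mass at the $\ell$th basis vector and put $\partial_\ell=s(S_\ell-1)$. Given the profile, the law of the counts is
$$R\prod_\ell(1+\partial_\ell)^{p_\ell},\qquad R=\prod_\ell(1+\partial_\ell)^{N_*}.$$
List the $p$ factors after $R$ as $1+\partial_{(i)}$. Grouping the large subsets of $\{1,\dots,p\}$ by their $D+1$ smallest elements gives
$$\prod_{i=1}^p(1+\partial_{(i)})=\sum_{|U|\le D}\ \prod_{i\in U}\partial_{(i)}+\sum_{|U|=D+1}\ \prod_{i\in U}\partial_{(i)}\prod_{i>\max U}(1+\partial_{(i)}). \tag{3.1}$$
The first sum is a polynomial of degree at most $D$ in the $p_\ell$. Its average is therefore the same under every $\pi_j$.

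For the second sum, put $w=\lfloor N_*/(D+1)\rfloor\ge N/(4M(D+1))$. The law $\mathrm{Bin}(w,s)$ is unimodal, and its atoms are at most $(ws(1-s))^{-1/2}$. Since $\sigma^2=N(1-s)/s$,
$$\|\partial_\ell(1+\partial_\ell)^w\|_1\le\frac{2s}{\sqrt{ws(1-s)}}\le\frac{4\sqrt{M(D+1)}}\sigma .$$
Each of the $D+1$ differences in a term can take its own factor $(1+\partial_\ell)^w$ from $R$. All remaining factors are probability measures. So $R$ times the second sum in (3.1) has $\ell_1$ norm at most
$$\binom p{D+1}\Big(\frac{4\sqrt{M(D+1)}}\sigma\Big)^{D+1}\le\big(Ce^{-\Lambda/2}\big)^{D+1}\le e^{-\Lambda^2/90}.$$
This bounds the total variation distance between any two classes under independent sampling.

*Fixed sample size.* The sample size has law $\mathrm{Bin}(N,s)$ for every profile. The distance just bounded is thus an average of the distances at fixed sample sizes. These are nondecreasing in the size, because a sample can be subsampled. The integer mean $n$ is a median of $\mathrm{Bin}(N,s)$, so $\mathrm{TV}(Q_1,Q_j)\le2e^{-\Lambda^2/90}$. Summing over $j$ finishes the proof. ∎

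### 3.2. Lower bound for Kaczmarz-type methods

**Theorem 3.3.** *Fix $k\ge2$. Let $1\le g,n\le N$, let $d$ be sufficiently large in terms of $k$, and let $d_1\ge d^{2k+2}$. Put*
$$T=c\,d\,\min\big\{e^{\Lambda^2/135},\ (d/\ln d)^{2\lfloor k/2\rfloor}\big\}.$$
*For every Kaczmarz-type method there is an admissible $d_1\times d$ system with $\|x^*\|=1$ such that, with probability at least $9/10$, every iterate computed from at most $T$ drawn rows satisfies $\|x-x^*\|\ge\sqrt3/2$.*

We begin with the distribution of the rows. Let $z_1,\dots,z_K$ and $w_1,\dots,w_K$ be the nodes and weights of the Gauss quadrature for one coordinate of a uniform point on $S^{d-1}$. It is exact up to degree $2K-1$. As $d\to\infty$, the numbers $\sqrt d\,z_j$ converge to the zeros of the $K$th Hermite polynomial.

Give the position of class $1$ the value $z_1$. Give the two positions of class $j\ge2$ the values $z_j$ and $z_j+d^{-2K}$. For large $d$ these values are distinct and at most $C_0/\sqrt d$ in absolute value.

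Fix a unit vector $x^*$. A *hard row* is generated as follows.

1. Draw a class $J$ with probabilities $w_j$, and a profile from $\pi_J$.
2. Assign the $N$ workers to the values uniformly at random according to the profile. Let $z$ be the winning value.
3. Put $a=zx^*+\sqrt{1-z^2}\,\xi$, where $\xi$ is an independent uniform unit vector orthogonal to $x^*$.

A worker returns its value minus $\langle a,x\rangle$. Since $\langle a,x^*\rangle=z$, the winning group is reliable and (1.1) holds.

Given $J$ and the sampled counts $y$, declare the row *hidden* with probability $\min_jQ_j(y)/Q_J(y)$, and *exposed* otherwise. By Lemma 3.2 a row is exposed with probability at most $\beta$. Given $y$ and that the row is hidden, $J$ still has law $w$.

Consider a round in which all rows are fresh hard rows. Put $u=x/\|x\|$ and $m=\langle u,x^*\rangle$. If $x=0$, take for $u$ any unit vector orthogonal to $x^*$. Denote the rows of the round by $a^{(i)}$, and put
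$$z^{(i)}=\langle a^{(i)},x^*\rangle,\qquad s_i=\langle a^{(i)},u\rangle .$$
Let $\mathcal G$ be generated by the past, the private randomness, the numbers $s_i$, the names and values of the sampled workers, and the hidden or exposed status of each row. The coefficients $\alpha,c_i$ are $\mathcal G$-measurable, and the rows are independent given $\mathcal G$. The useful information in the round is measured by
$$\Delta^2=\sum_i\big(\mathbb E[z^{(i)}\mid\mathcal G]-ms_i\big)^2 .$$
The next two lemmas show that $\Delta^2$ is small and that it controls the growth of $m^2$.

**Lemma 3.4.** *If $|m|\le1/2$ and the round has $h$ rows, then, given the past,*
$$\mathbb E\Delta^2\le\frac{Ch}d\big((m^2+1/d)^{2K-1}+\beta\big).$$

*Proof.* See Appendix B. ∎

**Lemma 3.5.** *Let $|m|\le1/2$, let $m'$ be the cosine after the round, and put $\lambda=d/(32C_0^2)$. There is an event $\mathcal E$, which fails with probability at most $Che^{-cd}$ given the past, such that*
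$$\mathbb E\big[e^{\lambda m'^2}\mathbf 1_{\mathcal E}\mid\mathcal G\big]\le e^{\lambda(m^2+8\Delta^2)}+e .$$

*Proof.* Write $\mathbf c=(c_i)$. The case $\mathbf c=0$ is immediate. Otherwise the new iterate $x'$ satisfies
$$\langle x',x^*\rangle=\alpha'm+Y,\qquad\|x'\|^2\ge\alpha'^2+\|W\|^2,$$
where
$$\alpha'=\alpha\|x\|+\sum_ic_is_i,\qquad Y=\sum_ic_i(z^{(i)}-ms_i),$$
and $W$ is the component of $x'$ orthogonal to $u$ and $x^*$.

We have $W=\sum_ic_i\tau_i\xi_i$. Here the $\xi_i$ are independent uniform unit vectors in dimension $d-2$, independent of $\mathcal G$ and of the lengths $\tau_i$. All $\tau_i$ are at least $3/4$, except with probability $Che^{-cd}$.

We use concentration on products of spheres [14]. A function of independent uniform points on $S^{d-3}$ that is $1$-Lipschitz for the Euclidean product metric deviates from its mean by more than $t$ with probability at most $2e^{-cdt^2}$. The Lipschitz constant and the root mean square of $\|W\|$ are both $(\sum_ic_i^2\tau_i^2)^{1/2}$. Hence $\mathcal E=\{\|W\|\ge\|\mathbf c\|/2\}$ has the required probability.

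On $\mathcal E$ we have $|m'|\le|\tilde m|$, where
$$\tilde m=\frac{\alpha'm+Y}{\sqrt{\alpha'^2+\|\mathbf c\|^2/4}}=\pm\sqrt{1-t}\,m+2\sqrt t\,\frac Y{\|\mathbf c\|},\qquad t=\frac{\|\mathbf c\|^2/4}{\alpha'^2+\|\mathbf c\|^2/4}.$$
Put $\bar m=\mathbb E[\tilde m\mid\mathcal G]$. Two applications of Cauchy–Schwarz give
$$\bar m^2\le\big(\sqrt{1-t}\,|m|+2\sqrt t\,\Delta\big)^2\le(1-t/2)(m^2+8\Delta^2).$$
By Hoeffding's lemma, $\tilde m-\bar m$ is conditionally subgaussian with variance proxy $4tC_0^2/d=t/(8\lambda)$. Write $e^{\lambda\tilde m^2}=\mathbb E_Ze^{\sqrt{2\lambda}Z\tilde m}$ with $Z$ standard normal, and put $X=\lambda(m^2+8\Delta^2)$. Then
$$\mathbb E[e^{\lambda\tilde m^2}\mid\mathcal G]\le\frac1{\sqrt{1-t/4}}\exp\frac{\lambda\bar m^2}{1-t/4}\le\exp\Big(\frac t4+\Big(1-\frac t4\Big)X\Big)\le\max\{e,e^X\}.\qquad∎$$

*Proof of Theorem 3.3.* Suppose first that every draw yields a fresh hard row. Put
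$$m_0^2=\max\Big\{\frac{4K\ln d}\lambda,\ \frac14\beta^{1/(2K-1)}\Big\},$$
so that $1/d\le m_0^2\le1/4$ for large $d$. Since $2K-2=2\lfloor k/2\rfloor$ and $(2K-2)/(2K-1)\ge2/3$, a small constant $c$ in the theorem makes $Tm_0^{4K-4}/d$ as small as we wish.

Stop the run when $|m|>m_0$, when an event $\mathcal E$ fails, or when the next round would exceed $T$ rows. Let $\Sigma$ be the running sum of the $\Delta^2$. By Lemma 3.4 its final value satisfies
$$\mathbb E\Sigma\le CT\,m_0^{4K-2}/d .$$
Let $V$ equal $e^{\lambda(m^2-8\Sigma)}$ as long as no event $\mathcal E$ has failed, and $0$ afterwards. By Lemma 3.5 each round raises $\mathbb EV$ by at most $e$. So at the end $\mathbb EV\le1+eT$.

If the run stops with $|m|>m_0$ and no failure, then $16\Sigma>m_0^2$ or $V\ge e^{\lambda m_0^2/2}\ge d^{2K}$. By Markov's inequality, the probability that $|m|$ exceeds $m_0$ within $T$ rows is at most
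$$\frac{CTm_0^{4K-4}}d+\frac{1+eT}{d^{2K}}+CTe^{-cd}\le0.02,$$
where we used $T\le d^{2K-1}$. As long as $|m|\le m_0$, we have $\|x-x^*\|^2\ge1-m^2\ge3/4$.

Now let the system consist of $d_1$ independent hard rows. The run can be coupled with the one above until some index is drawn twice. This happens within $T$ draws with probability at most $T^2/d_1\le0.01$.

It remains to check the conditioning. For a unit vector $v=v_1x^*+v_\perp$ with $v_\perp\perp x^*$, the symmetry of $\xi$ gives
$$\mathbb E|\langle a,v\rangle|\ge\max\Big\{|v_1|\,\mathbb E|z|,\ \mathbb E\big[\sqrt{1-z^2}\,|\langle\xi,v_\perp\rangle|\big]\Big\}\ge\frac{1-o(1)}{\sqrt{6d}}.$$
The last step applies $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}$ to both terms. For $K\ge3$ the quadrature reproduces the fourth moment, and for $K=2$ its nodes are $\pm1/\sqrt d$. Symmetrization and contraction give
$$\mathbb E\sup_{\|v\|=1}\Big(\mathbb E|\langle a,v\rangle|-\frac{\|Av\|_1}{d_1}\Big)_+\le\frac4{\sqrt{d_1}} .$$
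So the system is admissible with probability $1-o(1)$. Averaging over systems yields an admissible one with the stated property. ∎

**Remark 3.6.**

(i) The proof uses only the part of the run before any row is repeated. It therefore covers Algorithm 2 of [11], with or without block-list, when one acceptance threshold is used for all rows.

(ii) The theorem does not apply if the solver is told the sizes $N_{r,\ell}$, or if the same workers keep their categories across many rows.

(iii) Responses are exact real numbers, and some groups in a hard row differ by only $d^{-2K}$.

### 3.3. Convergence of Algorithm 2

**Theorem 3.7.** *Fix $k\ge1$. Assume (1.1), $n\ge C\ln(2N/g)$, $\|x^*\|\le1$ and $0<\kappa\le\kappa(A)$. Run Algorithm 2 with $\theta=\varepsilon\kappa$, where $\varepsilon$ is given by Lemma 3.8. With probability at least $1-\delta$, the error after epoch $j$ is at most $2^{-j}$ for all $j$. The first $j$ epochs use at most*
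$$e^{C(1+\Lambda^2)}\,\kappa^{-2}\,j\ln(2j/\delta)$$
*rows.*

The main step is to show that the sign rule has a positive advantage on every row.

**Lemma 3.8.** *Under (1.1) and $n\ge C\ln(2N/g)$, Algorithm 1 is well defined. If the true residual $y$ is nonzero, then*
$$\operatorname{sign}(y)\,\mathbb E\varphi\ge\varepsilon:=e^{-C(1+\Lambda^2)} .$$

*Proof.* We choose $C_1$ first, then $n_0$, and then $C$.

*Parameters.* If $n\le N/2$, then $\Lambda'\le\ln(N/g)$. Otherwise $\Lambda'\le\ln(2\sqrt{n'})$ and $n'\ge n_0$. In both cases $n'\ge q(k+1)^2(L+1)$, so $B\ge1$ and
$$B\ge\frac{n'}{3q(k+1)^2(L+1)}.$$
Also $N'\le N$, because $N\ge n\ge2n_0$, and $N-N'+n'\le n$. Finally $N'/\sqrt{n'}\le2\sigma+2\sqrt{n_0}$, which gives $\Lambda'\le\Lambda+C$.

*Votes.* The labels have the same law as if all $k+1$ groups, including empty ones, had been labelled at random in advance. Condition on that labelling and on the workers set aside. Let $N_i$ be the size of group $i$, and let $*$ be the reliable label.

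A coin for $(i,j)$ either equals $\operatorname{sign}(N_i-N_j)$ or has mean $(N_i-N_j)/(2N')$. The mean of a majority of $B$ coins of mean $v$ vanishes at $v=0$, and its derivative in $v$ is
$$B\binom{B-1}{(B-1)/2}2^{1-B}(1-v^2)^{(B-1)/2}.$$
This is at least $c\sqrt B$ for $|v|\le B^{-1/2}$. Therefore, for $j\ne*$ and $C_1$ large,
$$t_{*j}\ge c\min\Big\{1,\frac{g\sqrt B}{N'}\Big\}\ge\frac{c\,e^{-\Lambda'}}{\sqrt{L+1}}\ge2^{-L}.$$

*The product.* Let $2^{-L}\le t\le1$. Every $i$ satisfies $t+2^{-i}\ge|t-2^{-i}|$. For an index with $2^{-i}\le t\le2^{1-i}$, the left side is at least three times the right. Hence
$$G(t)\ge4(k+1)\,G(-t).$$
For every $t\in[-1,1]$ we also have $\bar G(t)\ge G(0)/2=2^{-1-q(L+1)(L+2)}$.

Put $R_{ij}=G(t_{ij})/(2\bar G(t_{ij}))\in[0,1]$. Then $R_{j*}=1-R_{*j}\le1/(4(k+1))$. With $Z=\prod_{i<j}\bar G(t_{ij})$, independence gives
$$\mathbb E\varphi=2^kZ\sum_i\operatorname{sign}(\text{response }i)\,\frac{N_i}N\prod_{j\ne i}R_{ij}.$$
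Since $N_*\ge N/(k+1)$, the term $i=*$ has absolute value at least $3/(4(k+1))$. The other terms total at most $1/(4(k+1))$. Thus
$$\operatorname{sign}(y)\,\mathbb E\varphi\ge\frac Z{2(k+1)}\ge e^{-CL^2}.\qquad∎$$

*Proof of Theorem 3.7.* Suppose that epoch $j$ starts with error at most $2^{1-j}$. Write $\rho=\rho_j$, $E=\|x-x^*\|$ and $F=\sqrt{E^2+\rho^2}$. Primes denote values after one step. By Lemma 3.8,
$$\mathbb E[E'^2-E^2]\le-2\theta^2\rho E+\theta^2\rho^2 .$$
Concavity of the square root and $E\ge F-\rho$ give
$$\mathbb E[F'-F]\le-\theta^2\rho\Big(1-\frac{3\rho}{2F}\Big).$$
Let $U=(F'-F)/(4\rho)$. Then $|U|\le\theta/4$ and $\mathbb EU\le\theta^2/8$. If $F\ge3\rho$, then $\mathbb EU\le-\theta^2/8$. Using $e^U\le1+U+U^2$, we find that $V=e^{F/(4\rho)}$ satisfies
$$\mathbb EV'\le(1-\theta^2/16)\,V+\theta^2e^{3/4}/4 .$$
At the start of the epoch $V\le e^{2\ell_j+1/4}$. At its end, therefore, $\mathbb EV\le1+4e^{3/4}<10$. By Markov's inequality the error then exceeds $2^{-j}$ with probability at most $10e^{-\ell_j}=\delta/(2j^2)$. Summing these probabilities and the epoch lengths proves the theorem. ∎

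### 3.4. Statistical query algorithms

Definition 2.1 excludes methods that inspect the entries of a fresh row. A statistical query algorithm may do so. It chooses any function $\psi(a,y)\in[-1,1]$ of a hard row and its $n$ responses $y$ at $x=0$, and receives a number within $\tau$ of $\mathbb E\psi$. The proof below follows the harmonic approach of [13].

**Proposition 3.9.** *Fix $k\ge2$, let $d$ be large, and let $x^*$ be uniform on the sphere. Suppose that an algorithm makes $Q$ queries of tolerance $\tau$ and, for all valid answers, returns a point within $1/2$ of $x^*$ with probability at least $1/2$. Then*
$$Q/\tau^2\ge c\min\{d\,e^{\Lambda^2/45},\ d^{2K}\}.$$

*Proof.* Let $P_j$ be the Gegenbauer polynomials of $S^{d-1}$, normalized by $P_j(1)=1$. Laplace's formula reads $P_j(z)=\mathbb E(z+\mathrm i\sqrt{1-z^2}\,t)^j$, where $t$ is a coordinate of a uniform point on $S^{d-2}$. The base has modulus at most $\min\{1,\sqrt{z^2+t^2}\}$. So for $|z|\le C_0/\sqrt d$,
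$$|P_j(z)|\le Cd^{-\min\{j,2K\}/2}.$$
For a hidden row and $1\le j<2K$, the quadrature shows that the mean of $P_j(z)$ given $y$ is $O(d^{-2K})$.

Let $\Psi(x^*)$ be the mean of $\psi$ minus its mean when $a$ is replaced by an independent uniform vector. Condition on $y$ and on the status of the row, and expand $\psi(\cdot,y)$ in spherical harmonics. By the Funk–Hecke formula, averaging over $a$ multiplies the component of degree $j$ by the conditional mean of $P_j(z)$. Therefore
$$\|\Psi\|_{L^2}\le C\big(d^{-K}+\beta d^{-1/2}\big).$$
Answer every query by its mean for uniform $a$, which does not depend on $x^*$. By Chebyshev's inequality, all these answers are valid except with probability $CQ\tau^{-2}(d^{-2K}+\beta^2/d)$. An output independent of $x^*$ succeeds with probability $o(1)$. ∎

## 4. Examples

Let $T^*$ be the least number of rows with which some Kaczmarz-type method reaches error $1/2$ with probability $3/4$ on every admissible system in $d$ unknowns. Theorems 3.3 and 3.7 give the following.

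**Corollary 4.1.** *Fix $k\ge2$. If $d$ is large, $d/\ln d\ge e^{\Lambda^2/270}$ and $C\ln(2N/g)\le n\le N$, then*
$$c\,d\,e^{\Lambda^2/135}\le T^*\le d\,e^{C(1+\Lambda^2)} .$$

The first two examples assume these hypotheses.

**Example 4.2 (a bare plurality).** Let $g=1$, as in [11]. If $n\le N-\sqrt N$, then $\frac14\ln N\le\Lambda\le\ln N$, so
$$T^*=d\,N^{\Theta(\ln N)} .$$
Asking all $N$ workers gives $T^*=\Theta(d)$.

**Example 4.3 (total communication).** Let $\gamma=g/N$ be small and $n\le N/2$. Then $e^{2\Lambda}\ge1/(2\gamma^2n)$. A slowdown polynomial in $1/\gamma$ therefore requires
$$n\ge\gamma^{-2}\exp\big(-O(\sqrt{\ln(1/\gamma)})\big).$$
The total number of responses satisfies $nT^*\ge c\,d\,\gamma^{-2}e^{\Lambda^2/135-2\Lambda}$. If $N\ge4\gamma^{-2}$, its minimum has order $d/\gamma^2$. This order is attained only when $n$ is of order $\gamma^{-2}$, which is the sample size at which the mode becomes dependable.

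**Example 4.4 (one error category).** For $k=1$ the reliable workers are a majority. A single vote of about $n'$ coins between the positive and the nonpositive responses has advantage at least $ce^{-\Lambda}$, by the computation in Lemma 3.8. With this rule, Algorithm 2 halves the error in $O(de^{2\Lambda})$ rows. Every $n\le\gamma^{-2}$ then costs $O(d/\gamma^2)$ responses in total. The quasi-polynomial loss thus begins with the second error category.

## 5. Conclusion and future work

With two or more adversarial groups of unknown sizes, Kaczmarz-type methods cannot exchange redundancy for iterations at a polynomial rate in high dimension. The best exchange rate is $e^{\Theta(\Lambda^2)}$, and the lower bound needs only errors fixed in advance.

Three questions remain open. We have not determined the constant in the exponent or its growth with $k$. We do not know whether the term $(d/\ln d)^{2\lfloor k/2\rfloor}$ is sharp. Finally, our hard systems are so tall that rows are not revisited, and it would be useful to know how much repeated rows help on shorter systems.

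## Appendix A. Proof of Lemma 3.1

The argument follows Newman [15] and Sherstov [16]. All polynomials are real and have degree at most $D$.

*Step 1.* We claim that no polynomial $f$ satisfies $f(u)>\frac32|f(-u)|$ for all $u\in\Gamma$. Suppose one does. For each nonzero complex root $\zeta$, discard the point of $\Gamma$ in $(|\zeta|/\sqrt2,\sqrt2|\zeta|]$, if there is one. More than $19D$ points remain.

At a remaining point $u$, put $t=\min\{u/|\zeta|,|\zeta|/u\}\le1/\sqrt2$. Then
$$\ln\Big|\frac{u-\zeta}{u+\zeta}\Big|\le\ln\frac{1+t}{1-t}\le\frac52\,t .$$
For each root, these values of $t$ sum to at most $2\sqrt2$. A root at zero contributes nothing. Summing $\ln|f(u)/f(-u)|$ over the remaining points gives $19D\ln\frac32\le5\sqrt2\,D$, which is false.

*Step 2.* Consider the vectors $y\in\mathbb R^\Gamma$ for which some $f$ satisfies $y_u\le f(u)-\frac32|f(-u)|$ for all $u$. They form a convex cone, which misses the open positive orthant by Step 1. Separation gives a probability measure $\mu$ on $\Gamma$ with
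$$\int f(u)\,d\mu\le\frac32\int|f(-u)|\,d\mu\qquad\text{for all }f. \tag{A.1}$$

*Step 3.* Suppose the lemma fails. Separating the two convex hulls of moment vectors, and reflecting through the origin, gives a polynomial $P(u,v)$ that is positive on $\Gamma^2$ and negative on the rest of $(\Gamma\cup-\Gamma)^2$. Put
$$f_1(u)=\int P(u,v)\,d\mu(v),\qquad f_2(u)=-\int P(u,-v)\,d\mu(v).$$
On $\Gamma\cup-\Gamma$ we have $f_2>0$, and $f_1(u)$ has the sign of $u$. Applying (A.1) to the polynomials $v\mapsto\pm P(u,\pm v)$ gives $\frac23f_2\le|f_1|\le\frac32f_2$ there. Thus $f_1+f_2\ge\frac53f_2$ on $\Gamma$, and $|f_1+f_2|\le\frac12f_2$ on $-\Gamma$.

Now apply (A.1) to $f_1+f_2$ and then to $u\mapsto f_2(-u)$:
$$\frac53\int f_2(u)\,d\mu\le\frac34\int f_2(-u)\,d\mu\le\frac98\int f_2(u)\,d\mu .$$
This contradicts $f_2>0$. ∎

## Appendix B. Proof of Lemma 3.4

Consider one row and drop its index. Given $z$, the counts and the status, we have
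$$s=mz+\sqrt{(1-m^2)(1-z^2)}\;t, \tag{B.1}$$
where $t$ has density proportional to $(1-t^2)^{(d-4)/2}$. In particular, every fixed conditional moment of $\sqrt d\,s$ is bounded. Exposed rows therefore contribute at most $C\beta/d$.

Now condition on the counts and on the row being hidden. Then $z\in\{z_J,z_J+d^{-2K}\}$, where $J$ has law $w$. Write $\mathbb E_z$ for the expectation under this law of $z$, with $s$ held fixed. Put
$$\omega=(|m|+d^{-1/2})(1+\sqrt d\,|s|).$$
By the moment bounds for $s$, it suffices to prove
$$\big|\mathbb E[z\mid s]-ms\big|\le C\omega^{2K-1}/\sqrt d . \tag{B.2}$$
Note that $\omega\ge\max\{|m|,|s|,d^{-1/2},\sqrt d\,|ms|\}$. The left side of (B.2) is always at most $(C_0+\omega)/\sqrt d$. We may therefore assume that $\omega$ is below a small constant.

Put $\Omega=1-m^2-s^2\ge1/2$ and
$$\eta(z)=\frac{2msz-(m^2+s^2)z^2}{\Omega(1-z^2)} .$$
By (B.1), the likelihood of $z$ given $s$ is proportional to
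$$\mathcal L(z)=(1+\eta(z))^{(d-4)/2}(1-z^2)^{-1/2}.$$
Define $f=(1+\eta)\mathcal L$ and the operator $\mathcal Sf=(1-z^2)f'-(d-1)zf$. Since
$$f(z)=\Big(\frac{\Omega+2msz-z^2}\Omega\Big)^{(d-2)/2}(1-z^2)^{-(d-1)/2},$$
differentiation gives $\mathcal Sf=(d-2)(ms-z)\mathcal L/\Omega$. By Bayes' formula,
$$\big|\mathbb E[z\mid s]-ms\big|=\frac{\Omega\,|\mathbb E_z\mathcal Sf|}{(d-2)\,\mathbb E_z\mathcal L}. \tag{B.3}$$

On the complex disc $|z|\le R:=1/(10\sqrt d\,\omega)\le1/10$ we have $|\eta|\le1/(2d)$. So $f$ is analytic there, $|f|\le2$ and $|\mathcal Sf|\le Cd$. At real points of the disc, $\mathcal L\ge3/4$. As $\omega$ is small, all possible values of $z$ satisfy $|z|\le C_0/\sqrt d\le R/4$.

Let $f_0$ be the Taylor polynomial of $f$ at $0$ of degree $2K-2$. For $|z|\le C_0/\sqrt d$, Cauchy's estimates give
$$|f-f_0|\le C\omega^{2K-1},\qquad|(f-f_0)'|\le C\sqrt d\,\omega^{2K-1}.$$
Hence $|\mathcal S(f-f_0)|\le C\sqrt d\,\omega^{2K-1}$ at the nodes.

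The polynomial $\mathcal Sf_0$ has degree at most $2K-1$. It has mean zero under the density proportional to $(1-z^2)^{(d-3)/2}$, because
$$(1-z^2)^{(d-3)/2}\,\mathcal Sf_0=\big((1-z^2)^{(d-1)/2}f_0\big)'.$$
Exactness of the quadrature now gives $\sum_jw_j\,\mathcal Sf_0(z_j)=0$.

Finally, moving a node by $d^{-2K}$ changes $\mathcal Sf$ by at most $Cd^{1-2K}/R\le C\sqrt d\,\omega^{2K-1}$. Altogether $|\mathbb E_z\mathcal Sf|\le C\sqrt d\,\omega^{2K-1}$, and (B.3) yields (B.2). ∎
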